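# Generalized Weighted Model Counting: Nearly Tight Bounds on Calls to the Inference Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-algorithm of Xia (2012) estimates the total weight of a DNF formula with $k$ clauses over $m$ variables to relative error $\epsilon$. It makes $O(c^4k^4m/\epsilon^2)$ calls to an oracle for the marginals of a distribution that approximates the normalized weights within a factor $c$. We show how far this can be reduced when the distribution and the weights are accessible only through oracles.

Up to polylogarithmic factors, the optimal number of calls is $c^2(k+m)/\epsilon^2$ for $c\ge2$, and $k/\epsilon^2$ when the distribution equals the weight function. This holds whenever $\epsilon\le1/32$, $m\ge k^{\Omega(1)}$, and $k$ exceeds a suitable power of $\log(c/\epsilon)$. The lower bounds apply to all adaptive randomized algorithms, even though each call may return the exact probability of any conjunction of literals.

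## Introduction

In a combinatorial prediction market, a security is a logical formula, and its price is the total price of the outcomes that satisfy it. Xia (2012) formalized the computation of such totals as *generalized weighted model counting (GWMC)*. His meta-algorithm handles DNF formulas by importance sampling from a distribution $\pi^*$ that is within a factor $c$ of the normalized weights. It uses two procedures: CompMargin returns a marginal probability of $\pi^*$, and QueryWeight returns the weight of one valuation.

Each call to CompMargin is a full run of an inference algorithm, so it matters how many calls are needed. One might hope for far fewer than sampling requires. An exact marginal summarizes exponentially many outcomes, and the algorithm may condition on any literals it likes. It could stratify, subtract overlaps exactly, or steer its samples toward outcomes that satisfy few clauses. This suggests that an additive bound, such as $\mathrm{poly}(k,m)+c^2/\epsilon^2$, might be possible.

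We show that it is not. Write $c=1$ for the case where the weight function is $\pi^*$ itself. For $\epsilon\le1/32$, and for $c=1$ or $c\ge1+32\epsilon$, the optimal number of calls is

$$\tilde\Theta\left(\frac{c^2k+(c-1)^2m}{\epsilon^2}\right),$$

provided that $m\ge k^{\Omega(1)}$ and $k$ exceeds a suitable power of $\log(c/\epsilon)$ (Corollary 1). The main contribution is a lower bound for each of the two terms. The first (Theorem 2) holds even if a sample from $\pi^*$, conditioned on any conjunction, costs only one call. When $m\ge2k$, it holds for the formula $x_1x_2\vee x_3x_4\vee\cdots$. The second (Theorem 3) loses only a constant factor.

Both proofs use a mixture of many components, each of which hides some data. A short conjunction has the same probability whatever the data are. A long conjunction is inconsistent with all but a few components. Thus every exact marginal can be computed from the data of a few components.

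**Related Work.** The meta-algorithm extends (Karp, Luby, and Madras 1989) and (Xia and Pennock 2011). Dworkin, Kearns, and Xia (2014) gave a related reduction from DNF queries to approximate marginal inference.

The closest lower bound is that of Bringmann et al. (2024). They showed that estimating the volume of a union of $k$ unknown sets takes $\Omega(k/\epsilon^2)$ volume, sampling and membership queries, each concerning one set. In GWMC the sets are given, membership is free, and the oracle measures every intersection of clauses and every other subcube. Their bound therefore does not apply. Theorem 2 recovers it in this setting up to logarithmic factors and multiplies it by $c^2$.

Answering a question of Linial and Nisan (1990), Gao and Gao (2026) showed that $2^{\Omega(\sqrt k)}$ queries are needed if only intersections of the given sets can be measured. A marginal oracle also accepts negated literals, which makes polynomially many calls sufficient. Anari, Gao, and Rubinstein (2024) bounded the number of parallel rounds needed to draw one sample with such an oracle. Like them, we use affine subspaces in one of our hard instances. We know of no earlier lower bound for a full marginal oracle in which $k$ or $m$ multiplies $1/\epsilon^2$.

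Several ingredients are known. Distributions that agree on few coordinates but differ on their disjunction go back to Linial and Nisan. Mixtures of Bernoulli rates at square nodes appear in (Gao and Gao 2026). Random restrictions are a standard way to eliminate long conjunctions; see (Chattopadhyay, Dahiya, and Lovett 2025). Our upper bound adapts the self-adjusting algorithm of Karp, Luby, and Madras, along with the lazy sampling and stopping rule that Burkhardt, Harris, and Schmitt (2026) use for product distributions.

**Comments on Significance and Limitations.** The lower bounds cover every meta-algorithm that treats inference as a black box. The hard weight functions have total weight one, so they are valid price functions. The hard distribution of Theorem 2 is a star-shaped Bayesian network with one hidden root, for which exact inference is easy.

The bounds do not apply to algorithms that read the tables of the network. They also do not apply to fully observed networks of known structure and bounded in-degree, whose tables can be recovered with $O(m)$ calls.

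## Preliminaries

Logarithms are to base 2, and $|b|$ is the number of ones in a binary string $b$. The notation $\tilde\Theta$ hides powers of $\log(ckm/\epsilon)$. The next two lemmas are versions of standard facts, which we prove in the forms we need.

### Estimating a Mean

The first is a sampling bound in the style of (Canetti, Even, and Goldreich 1995).

**Lemma 1** *Let $\Lambda>1$, $\sigma=1-1/\Lambda$, $0<\epsilon\le\sigma/16$ and $K\ge8\Lambda/\epsilon^2$. Suppose that a randomized algorithm reads at most $N$ bits of $b\in\{0,1\}^K$. Suppose also that, for every $b$, it estimates*

$$V(b)=1+(\Lambda-1)|b|/K$$

*to relative error $\epsilon$ with probability at least $0.7$. Then $N\ge2^{-13}\sigma^2\Lambda/\epsilon^2$.*

**Proof of Lemma 1:** Let $p=1/(2\Lambda)$ and $\gamma=16\epsilon/\sigma\le1$. Draw the bits independently, with mean $p$ under hypothesis 0 and mean $(1+\gamma)p$ under hypothesis 1. Put $f=|b|/(pK)$, so that $V=1+\sigma f/2$. Under either hypothesis, $\mathrm{Var}(f)\le2/(pK)$. By Chebyshev's inequality, $f$ is within $\gamma/8$ of its mean except with probability at most $\sigma^2\Lambda/(K\epsilon^2)\le1/8$.

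Outside this event, $V\le V_0=1+\sigma(1+\gamma/8)/2$ under hypothesis 0, and $V\ge V_1=1+\sigma(1+7\gamma/8)/2$ under hypothesis 1. Since $V_1-V_0=6\epsilon$ and $V_0,V_1\le2$, we have $(1+\epsilon)V_0<(1-\epsilon)V_1$. Thresholding the estimate therefore identifies either hypothesis with probability at least $0.575$. So the two laws of the algorithm's view have total variation distance at least $1/8$.

Each newly read bit adds at most $(\gamma p)^2/(p(1-p))\le2\gamma^2p$ to their KL divergence, in nats. Pinsker's inequality gives $N\gamma^2p\ge1/64$, which is the claim. □

### Matching Moments

**Lemma 2** *Let $d\ge1$ and $n\ge4d^2$ be integers. There are distributions $\nu_0,\nu_1$ on $[0,1]$, each supported on at most $d+1$ points, that have the same first $d$ moments and satisfy*

$$\nu_1(\{1/n\})\ge1/2,\qquad\nu_0((0,1])\le4d^2/n.$$

**Proof of Lemma 2:** Let $\theta_j=j^2/d^2$ for $0\le j\le d$. By Lagrange interpolation, every polynomial $g$ of degree at most $d$ satisfies

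$$g(1/n)=\sum_j\lambda_jg(\theta_j),\qquad\text{where }\lambda_j=\prod_{i\ne j}\frac{1/n-\theta_i}{\theta_j-\theta_i}.$$

Since $1/n<\theta_1$, we have $\lambda_0>0$. For $j\ge1$,

$$|\lambda_j|\le\frac{d^2}{nj^2}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{d^2}{nj^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2d^2}{nj^2}.$$

Hence $\sum_{j\ge1}|\lambda_j|\le4d^2/n\le1$. Let $S=1+\sum_{\lambda_j<0}|\lambda_j|\in[1,2]$. Taking $g=1$ shows that $S=\sum_{\lambda_j>0}\lambda_j$.

Let $\nu_0$ put mass $\lambda_j/S$ on each $\theta_j$ with $\lambda_j>0$. Let $\nu_1$ put mass $1/S$ on $1/n$, and mass $|\lambda_j|/S$ on each $\theta_j$ with $\lambda_j<0$. The interpolation identity says that their moments agree, and the two bounds follow. □

## The Oracle Complexity of GWMC

Let $F=C_1\vee\cdots\vee C_k$, where each *clause* $C_j$ is a conjunction of literals over $m$ binary variables. Let $w\ge0$ be a weight function with total weight $W>0$, and let $W(F)=\sum_{\vec x:F(\vec x)=1}w(\vec x)$. For $c>1$, a distribution $\pi^*$ is a *$c$-approximation* if

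$$\pi^*(\vec x)/c\le w(\vec x)/W\le c\,\pi^*(\vec x)\quad\text{for all }\vec x.$$

By convention, $c=1$ means that $w=\pi^*$.

**Definition 1** *A* meta-algorithm *is given $F$, $c$ and $\epsilon$. It may call CompMargin, which returns $\pi^*(Q)$ for any conjunction of literals $Q$, and QueryWeight, which returns $w(\vec x)$ for any valuation $\vec x$. Whenever $\pi^*$ is a $c$-approximation, it must estimate $W(F)$ to relative error $\epsilon$ with probability at least $3/4$. We write $\mathrm{Calls}(k,m,c,\epsilon)$ for the least worst-case total number of calls on formulas with at most $k$ clauses over $m$ variables.*

All other computation is free. Xia's Procedure GenerateValuation draws a valuation from $\pi^*(\cdot\mid Q)$ one variable at a time, with at most $2m$ calls to CompMargin. In our hard instances, unused variables are fixed to 0.

## A Meta-Algorithm with Fewer Calls

The algorithm reveals only as much of a random valuation as it needs. It stores what has been revealed as a conjunction $C$.

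**Procedure Test$(C,\ l_1\wedge\cdots\wedge l_s)$**

1. Draw $U$ uniformly from $(0,1]$.
2. By binary search, find the largest $a\in\{0,\dots,s\}$ with $\pi^*(C\wedge l_1\wedge\cdots\wedge l_a)\ge U\pi^*(C)$.
3. Add $l_1,\dots,l_a$ to $C$. If $a=s$, return true. Otherwise add $\neg l_{a+1}$ and return false.

**Algorithm 1.** Let $Z=\lceil144c^2/\epsilon^2\rceil$ and $Z'=\lceil144(c-1)^2/\epsilon^2\rceil$. Abort if more than $8kZ$ tests are needed.

1. Obtain every $\pi^*(C_j)$, and let $G$ be their sum. If $G=0$, return 0.
2. For $i=1,\dots,Z$, repeat the following trial until it accepts, and let $T_i$ be the number of trials.
   - Choose $j$ with probability $\pi^*(C_j)/G$, set $C=C_j$, and order the $k$ clauses uniformly at random.
   - Test the clauses that precede $C_j$, in order. Reject as soon as one is true, and accept if none is.
3. For $i=1,\dots,Z'$, draw $\vec x$ from $\pi^*(\cdot\mid C)$, where $C$ is the $i$th accepted conjunction. Let $Y_i=w(\vec x)/\pi^*(\vec x)$.
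4. Return $G\bar Y/\bar T$, where bars denote averages and $\bar Y=1$ if $c=1$.

**Theorem 1** *For $c\ge1$ and $0<\epsilon\le1$, Algorithm 1 is a meta-algorithm. It calls QueryWeight at most $Z'$ times and CompMargin $O(c^2k\log(2m)/\epsilon^2+mZ')$ times.*

**Proof of Theorem 1:** A test makes $O(\log(2m))$ calls, so the counts are immediate. For correctness, first ignore the abort rule.

The outcomes of a test partition $C$, and each is chosen with its conditional probability. We may therefore imagine that a trial draws $\vec x\sim\pi^*(\cdot\mid C_j)$ in advance, and that the tests and Step 3 reveal it. Let $n(\vec x)$ be the number of clauses that $\vec x$ satisfies. A trial draws $\vec x$ with probability $n(\vec x)\pi^*(\vec x)/G$ and then accepts with probability $1/n(\vec x)$. So the acceptance probability is $p=\pi^*(F)/G$, and an accepted valuation has law $\pi^*(\cdot\mid F)$.

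Given $\vec x$, the number of tests is at most the position of the first satisfied clause. This position has mean $(k+1)/(n(\vec x)+1)\le k/n(\vec x)$. A trial thus makes at most $kp$ tests in expectation. By Wald's identity the expected total is at most $kZ$, so the algorithm aborts with probability at most $1/8$.

We have $E[T_i]=1/p$ and $E[Y_i]=W(F)/\pi^*(F)$, so $G\,E[Y_i]/E[T_i]=W(F)$. Since $T_i$ is geometric, $\mathrm{Var}(T_i)\le E[T_i]^2$. Since $W/c\le Y_i\le cW$, writing $y=W/E[Y_i]$ gives

$$\mathrm{Var}(Y_i)/E[Y_i]^2\le(cy-1)(1-y/c)\le(c-1/c)^2/4\le(c-1)^2.$$

By Chebyshev's inequality, each of $\bar T$ and $\bar Y$ has relative error at most $\epsilon/3$ except with probability $1/16$. When both do, the output has relative error at most $\epsilon$. The total failure probability is at most $1/4$. □

## Lower Bounds

### Cells

Take $B$ *blocks* of four variables each, and define

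$$g_i=(x_{i1}\wedge x_{i2})\vee(x_{i3}\wedge x_{i4}).$$

A *cell* $\rho$ assigns to each block one of the patterns

$$(*,1,0,0),\quad(1,*,0,0),\quad(0,0,*,1),\quad(0,0,1,*).$$

For $z\in\{0,1\}^B$, let $\rho(z)$ be the valuation obtained by replacing the star of block $i$ with $z_i$. In every cell, $g_i(\rho(z))=z_i$.

A conjunction is *compatible* with $\rho$ if none of its literals is falsified by a constant of $\rho$. Given an integer $d$, a conjunction is *long* if it mentions more than $d$ blocks, and *short* otherwise.

**Lemma 3** *Let $K\ge2$, $5\log K\le d\le B$ and $\ell=\lceil5\log(22B/d)\rceil$. There are cells $\rho_1,\dots,\rho_K$ such that every long conjunction is compatible with fewer than $\ell$ of them.*

**Proof of Lemma 3:** We use a random coding argument, choosing all patterns independently and uniformly. It suffices to consider conjunctions of $d$ literals from distinct blocks, because every long conjunction contains one. There are $\binom Bd8^d\le(22B/d)^d\le2^{d\ell/5}$ of these. There are at most $K^\ell\le2^{d\ell/5}$ sets of $\ell$ indices.

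Every literal is falsified by at least one of the four patterns. So a fixed conjunction is compatible with $\ell$ fixed cells with probability at most $(3/4)^{d\ell}$. Since $2^{2/5}<4/3$, the union bound is less than one. □

We attach weights to cells as follows. Given a distribution $P$ with $\alpha=P(F)\le1/(2c)$, and $\kappa\in\{c,1/c\}$, let $P^\kappa$ equal $\kappa P$ on $F$ and $\frac{1-\kappa\alpha}{1-\alpha}P$ off $F$.

**Lemma 4** *Let $b\in\{0,1\}^K$ and $0<\alpha_0,\alpha_1\le1/(2c)$. Let $P_1,\dots,P_K$ be distributions with $P_r(F)=\alpha_{b_r}$. Put $\kappa_r=c$ if $b_r=1$ and $\kappa_r=1/c$ otherwise, and let*

$$\pi^*=\frac1K\sum_rP_r,\qquad w=\frac1K\sum_rP_r^{\kappa_r}.$$

*Then $W=1$, $\pi^*$ is a $c$-approximation, and*

$$W(F)=\frac{\alpha_0}{c}\left(1+(\Lambda-1)\frac{|b|}{K}\right),\qquad\text{where }\Lambda=\frac{c^2\alpha_1}{\alpha_0}.$$

**Proof of Lemma 4:** Each $P_r^{\kappa_r}$ has total mass one. For $\kappa=c$, the factor off $F$ lies in $[1/c,1]$ if $\alpha(c^2-1)\le c-1$. For $\kappa=1/c$, it lies in $[1,c]$ if $\alpha(c-1/c)\le c-1$. Both conditions follow from $\alpha\le1/(c+1)$. Hence $P_r/c\le P_r^{\kappa_r}\le cP_r$, and averaging preserves these inequalities. Finally, $P_r^{\kappa_r}(F)$ is $c\alpha_1$ if $b_r=1$ and $\alpha_0/c$ otherwise. □

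### The Number of Clauses

The parameter $t$ in the next theorem allows formulas with far fewer variables than clauses.

**Theorem 2** *Let $c\ge1$, $0<\epsilon\le1/32$ and $L=\log(ck/\epsilon)$. Let $t\ge1$ be an integer with $k^{1/t}\ge(200L)^2$ and $m\ge2tk^{1/t}$. Then*

$$\mathrm{Calls}(k,m,c,\epsilon)=\Omega\left(\frac{c^2k}{\epsilon^2(200L)^{2t+1}}\right),$$

*with an absolute implied constant. This holds for a fixed monotone formula of width $2t$, which is read-once if $t=1$. It remains true if a sample from $\pi^*(\cdot\mid Q)$, for any conjunction $Q$ of positive probability, costs one call.*

**Proof of Theorem 2:** Set

$$n=\lfloor k^{1/t}/2\rfloor,\quad B=nt,\quad K=\lceil8c^2k/\epsilon^2\rceil,\quad d=\lceil5\log K\rceil.$$

Since $L\ge5$, we have $\log K\le2L+4\le3L-1$, and so $22\le d\le15L$. Therefore $n\ge k^{1/t}/4\ge32d^2$. Take the cells of Lemma 3. As $B\le k$, we have $\ell\le5L$.

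*The formula.* Split the blocks into $t$ groups $I_1,\dots,I_t$ of size $n$, and let

$$F=\bigwedge_{h=1}^t\ \bigvee_{i\in I_h}g_i.$$

Expanded as a DNF, $F$ has $(2n)^t\le k$ clauses of width $2t$. It uses $4nt\le m$ variables.

*The distributions.* Take $\nu_0,\nu_1$ from Lemma 2. For $v\in\{0,1\}$, define a distribution $\mu_v$ on $z\in\{0,1\}^B$ as follows. With probability $1-1/(2c)$, let $z=0$. Otherwise, each group independently draws $\theta\sim\nu_v$ and then draws its $n$ bits independently with mean $\theta$.

Within a group, the probability of a pattern on at most $d$ bits is a polynomial in $\theta$ of degree at most $d$. So any $d$ coordinates have the same joint law under $\mu_0$ and $\mu_1$.

Let $a_v$ be the probability that one group drawn using $\nu_v$ contains a one. By Lemma 2,

$$a_1\ge\tfrac12\left(1-(1-1/n)^n\right)\ge\tfrac14,\qquad a_0\le4d^2/n.$$

Also $a_1\le nE_{\nu_1}[\theta]=nE_{\nu_0}[\theta]\le na_0$.

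For $b\in\{0,1\}^K$, let $P_r$ be the law of $\rho_r(z)$ with $z\sim\mu_{b_r}$. Then $P_r(F)=\alpha_{b_r}$, where $\alpha_v=a_v^t/(2c)$. Define $\pi^*$ and $w$ by Lemma 4. The resulting $\Lambda=c^2(a_1/a_0)^t$ satisfies

$$c^2k\ \ge\ \Lambda\ \ge\ c^2\left(\frac{n}{16d^2}\right)^t\ \ge\ \frac{c^2k}{(120L)^{2t}}\ \ge\ 2.\tag{1}$$

*The simulation.* We answer each call by reading at most $\ell$ bits of $b$.

- If $Q$ is short, then $P_r(Q)$ is the probability of an event on at most $d$ coordinates of $z$. It does not depend on $b_r$, so no bit is needed.
- If $Q$ is long, then $P_r(Q)=0$ unless $Q$ is compatible with $\rho_r$. We read $b_r$ for the fewer than $\ell$ compatible cells.
- A full valuation is a long conjunction, and only compatible cells contribute to its weight. The same bits therefore answer QueryWeight.
- To sample from $\pi^*(\cdot\mid Q)$, compute all the $P_r(Q)$ as above and choose $r$ proportionally to them. Then read $b_r$ and sample from $P_r(\cdot\mid Q)$.

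By Lemma 4, a meta-algorithm with $q$ calls now estimates $V(b)$ from at most $q\ell$ bits. By (1), Lemma 1 applies with $\sigma\ge1/2$. It gives $q\ell\ge2^{-15}\Lambda/\epsilon^2$. The theorem follows from (1) and $\ell\le5L$. □

**Remark:** This $\pi^*$ is a mixture of at most $K((d+1)^t+1)\le K(k+1)$ product distributions. It is therefore a star-shaped Bayesian network whose hidden root has $\mathrm{poly}(c,k,1/\epsilon)$ states.

**Remark:** When a conditional sample costs one call, Theorem 2 shows that Xia's own estimator is nearly optimal for fixed $t$, once it is stopped earlier. Each of its samples $w(\vec x)G/(\pi^*(\vec x)n(\vec x))$ is at most $cWG$, and the mean is $W(F)\ge WG/(ck)$. The relative variance is thus at most $c^2k$, so $O(c^2k/\epsilon^2)$ iterations suffice. (The proof in (Xia 2012) bounds a sample by $ck$ times the mean. That factor should be $c^2k$, which does not affect the theorem stated there.)

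### The Number of Variables

We next show that the linear cost of generating a valuation cannot be shared among many valuations.

**Theorem 3** *Let $0<\epsilon\le1/32$, $c\ge1+32\epsilon$ and $m\ge600\log(c/\epsilon)$. Then*

$$\mathrm{Calls}(1,m,c,\epsilon)=\Omega\left((c-1)^2m/\epsilon^2\right).$$

*This holds even if $F$ is a single literal.*

**Proof of Theorem 3:** Let $F=x_0$, and form $B=\lfloor(m-1)/4\rfloor$ blocks from the other variables. Put $K=\lceil8c^2/\epsilon^2\rceil$ and $d=\lfloor B/10\rfloor$. Then $d\ge15\log(c/\epsilon)-1\ge5\log K$. Take the cells of Lemma 3. Since $B/d\le20$, we have $\ell\le44$.

*The distributions.* By the Gilbert–Varshamov bound, some binary linear code of length $B$ has minimum distance greater than $d$ and codimension at most $\log\sum_{i\le d}\binom Bi\le B/2$. Let $H$ be its dual. Then $H$ has at least $2^{B/2}$ cosets, and any $d$ coordinates of a uniform element of any coset are uniform.

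Choose cosets $H_1,\dots,H_K$ independently and uniformly. Under $P_r$, let $x_0=1$ with probability $1/(2c)$. Independently, let the blocks equal $\rho_r(z)$ for a uniform $z\in H_r$. Given $b\in\{0,1\}^K$, define $\pi^*$ and $w$ by Lemma 4. Here $\Lambda=c^2$, and $\pi^*$ does not depend on $b$.

*Each call reveals a bounded number of bits.* Consider a meta-algorithm with $q$ calls, and fix $b$ and the algorithm's random choices. The probability of a short conjunction does not depend on the cosets.

A long conjunction, including the argument of QueryWeight, is compatible with fewer than $\ell$ cells. In each such cell $r$, it prescribes some coordinates of $z$. The elements of $H_r$ that obey the prescription either do not exist, or form a coset of the subspace of $H$ that vanishes on those coordinates. So the contribution of cell $r$ to the answer is determined by one bit: whether such an element exists.

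The run is therefore a binary decision tree of depth at most $q\ell$ on the input $(H_1,\dots,H_K)$.

*Few cells are found.* Call cell $r$ *found* if its bit is "yes" in some call to QueryWeight. Such a call names an element of $H_r$, and so determines $H_r$. A leaf at which at least $N$ cells are found is thus reached with probability at most $2^{-NB/2}$. Hence

$$\Pr[\text{at least }N\text{ cells are found}]\le2^{q\ell-NB/2}.$$

Take $N=\lceil2^{-13}(c-1/c)^2/\epsilon^2\rceil$, and suppose that $q\le NB/(4\ell)$. Then this probability is at most $2^{-B/4}\le1/20$.

*The simulation.* To estimate $V(b)$, we draw the cosets ourselves and run the meta-algorithm. We need $b_r$ only when cell $r$ is found, and we stop rather than read an $N$th bit. For every $b$, this succeeds with probability at least $3/4-1/20=0.7$.

Lemma 1 applies, since $\sigma=1-c^{-2}\ge(c-1)/c\ge16\epsilon$. As $\sigma^2\Lambda=(c-1/c)^2$, it says that $N-1$ bits are too few. This contradiction shows that $q>NB/(4\ell)=\Omega((c-1)^2m/\epsilon^2)$. □

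The hypotheses of Theorem 2 imply $m\ge600\log(c/\epsilon)$. Combining the three theorems gives the main result.

**Corollary 1** *Let $0<\epsilon\le1/32$.*

*(a) Fix $t$. If the hypotheses of Theorem 2 hold, and $c=1$ or $c\ge1+32\epsilon$, then*

$$\mathrm{Calls}(k,m,c,\epsilon)=\tilde\Theta\left(\frac{c^2k+(c-1)^2m}{\epsilon^2}\right).$$

*(b) If $c\ge2$ and $m\ge\max\{k\log(2m),\,600\log(c/\epsilon)\}$, then $\mathrm{Calls}(k,m,c,\epsilon)=\Theta(c^2m/\epsilon^2)$.*

For any fixed $\delta>0$, taking $t=\lceil2/\delta\rceil$ in part (a) covers all sufficiently large $k$ with $m\ge k^\delta$ and $\log(c/\epsilon)\le k^{1/(4t)}$.

### The Logarithmic Factor

For $c=1$, Theorem 1 depends on $m$ only through $\log m$. This dependence cannot be traded for a larger polynomial in $k$.

We use the following case of Theorem 1.2 of (Gao and Gao 2026). Let $A_1,\dots,A_k$ be unknown subsets of a universe of size $2^{\lceil\sqrt k\rceil}$. Any adaptive randomized algorithm that estimates $|\bigcup_iA_i|$ to relative error $1/5$ with probability $2/3$, from exact queries $S\mapsto|\bigcap_{i\in S}A_i|$, needs $2^{\Omega(\sqrt k)}$ queries.

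**Proposition 1** *For $m\ge k$, we have $\mathrm{Calls}(k,m,1,1/5)\ge\min\{\log(m/(24k^2)),\ 2^{\Omega(\sqrt k)}\}$.*

**Proof of Proposition 1:** Suppose that $q\le\log(m/(24k^2))$ calls suffice. Let the clauses be positive conjunctions of $s=\lfloor m/k\rfloor\ge12k2^q$ variables each, with no variable shared. Choose a uniformly random variable $h_i$ in each $C_i$.

To define $\pi^*=w$, draw a uniform element $u$ of the universe. Set $h_i=1$ exactly when $u\in A_i$, and set the other variables of $C_i$ to 1. Then $\pi^*(F)$ is the density of the union.

Abort if the only variable of some $C_i$ that a call negates is $h_i$. Otherwise, a call that negates a variable of $F$ has answer 0. Any remaining call is answered by one intersection query, on the set of indices $i$ for which it contains $h_i$.

Fix the sets, the algorithm's random choices, and all $h_j$ with $j\ne i$. Before an abort, each answer depends on $h_i$ through one bit. So fewer than $2^q$ different calls can occur, and each causes an abort in $C_i$ for at most one value of $h_i$. The total abort probability is thus at most $k2^q/s\le1/12$. We have estimated the union with probability $2/3$ using $q$ queries, so $q\ge2^{\Omega(\sqrt k)}$. □

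In particular, formulas with $O((\log\log m)^2)$ clauses already need $\Omega(\log m)$ calls.

## Summary and Future Work

For $c\ge2$, the $O(c^4k^4m/\epsilon^2)$ calls of the GWMC meta-algorithm can be reduced to $O(c^2(k\log m+m)/\epsilon^2)$. In the range of Corollary 1(a), no black-box method saves more than a further polylogarithmic factor. In the range of Corollary 1(b), none saves more than a constant factor.

Two questions remain. The first is the exact power of the logarithm in the term involving $k$. The second concerns formulas with $m=k^{o(1)}$ variables, where the loss in Theorem 2 grows with $t$. We do not know whether a better meta-algorithm exists for them.

## References

Anari, N.; Gao, R.; and Rubinstein, A. 2024. Parallel sampling via counting. arXiv:2408.09442.

Bringmann, K.; Larsen, K. G.; Nusser, A.; Rotenberg, E.; and Wang, Y. 2024. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996.

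Burkhardt, P.; Harris, D. G.; and Schmitt, K. T. 2026. Scalable algorithms for approximate DNF model counting. arXiv:2601.10511.

Canetti, R.; Even, G.; and Goldreich, O. 1995. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters* 53(1):17–25.

Chattopadhyay, A.; Dahiya, Y.; and Lovett, S. 2025. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963.

Dworkin, L.; Kearns, M.; and Xia, L. 2014. Efficient inference for complex queries on complex distributions. In *Proceedings of AISTATS*.

Gao, A., and Gao, W. 2026. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.

Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10:429–448.

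Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4):349–365.

Xia, L. 2012. Generalized weighted model counting: An efficient Monte-Carlo meta-algorithm. In *Machine Aggregation of Human Judgment*, AAAI Technical Report FS-12-06.

Xia, L., and Pennock, D. M. 2011. An efficient Monte-Carlo algorithm for pricing combinatorial prediction markets for tournaments. In *Proceedings of IJCAI*.
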